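# Realized Safety in Cooperative Multi-Agent Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe cooperative reinforcement learning, each of $M$ agents keeps its cost below a threshold in expectation over its own action. The total cost of the actions actually taken can then overshoot by order $\sqrt M$. We ask whether the agents can keep this realized total within a shared capacity at every step of learning. For parallel linear MDPs with unknown rewards, costs and transitions, we give an algorithm, Fleet-LSVI, that with high probability never exceeds the capacity by more than an arbitrarily small constant. Over $K$ episodes, its regret against the best centralized policy respecting the capacity is $\tilde O(\sqrt{MK}+M)$, up to factors polynomial in the feature dimension, the horizon and the inverse safety margin. This rate is optimal in $M$ and $K$, although the capacity couples the agents into one MDP whose natural feature dimension is exponential. The guarantee holds from an explicit critical number of agents onward, and below that number every safe algorithm has linear regret. The result is statistical: the algorithm is not computationally efficient.

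**Keywords:** Safe reinforcement learning, Multi-agent, Linear MDPs, Weakly coupled MDPs

## 1. Introduction

Cooperative multi-agent reinforcement learning lets a fleet of robots, vehicles or energy devices learn a common task faster than any member could alone. In parallel linear Markov decision processes (MDPs), optimistic value iteration (Jin et al., 2020) with shared information attains total regret of order $\sqrt{MK}$ for $M$ agents and $K$ episodes (Dubey and Pentland, 2021; Min et al., 2023; Liang et al., 2026).

Hsu and Pajic (2025) obtain the same order under an unknown safety constraint. Their constraint, like that of Pacchiano et al. (2021), bounds an agent's cost in expectation over its randomized action. If the agents are chargers on one feeder and the costs are power draws, independent sampling can still overload the feeder by order $\sqrt M$ in a constant fraction of the steps. A single agent has no general remedy, and guarantees for its realized actions rely on geometric assumptions such as star convexity (Amani et al., 2021; Shi et al., 2023; Roknilamouki et al., 2025). In a fleet, however, some agents can offset the experiments of others. **Can a fleet keep its realized total cost safe at every step and still learn at the unconstrained rate?**

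In this work, we show that it can, and we determine how many agents it takes. Our algorithm, Fleet-LSVI, exceeds the capacity by at most a chosen reserve $\eta\in(0,1]$. It competes with the exact optimum over all centralized policies that respect the capacity. Suppose the capacity is $\vartheta$ per agent and a known action costs at most $\vartheta-\Delta$. Then safe learning with sublinear regret is possible on all instances if and only if
$$M\ \ge\ 1+(1-\vartheta-\eta)/\Delta .$$

Specifically, with feature dimension $d$ and horizon $H$, the regret is $\tilde O(d^{5/2}H^3\Delta^{-2}\sqrt{MK})$ plus a start-up term nearly linear in $M$. With one more unit of capacity for the whole fleet, the same bound holds for the regret defined by Hsu and Pajic (2025), for every $M$. We also show that both a positive reserve and communication within episodes are necessary.

A shared capacity makes the fleet a weakly coupled MDP (Whittle, 1988; Adelman and Mersereau, 2008), and the existing approaches do not give this rate:

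- The joint process is a linear MDP, but its natural dimension is $\binom{M+d-1}{d-1}$ even after using symmetry.
- Policies built from the fluid relaxation can lose order $\sqrt M$ per episode even with a known model (Yan et al., 2024), so their regret can be linear in $K$.
- Regret bounds for factored MDPs and restless bandits grow with the number of states (Osband and Van Roy, 2014; Wang et al., 2023).
- Model-based mean-field bounds need a small model class (Huang et al., 2024), which a linear MDP does not supply.

We know of no earlier polynomial bound against the exact optimum in this setting, even for known costs.

Our main tool is an estimator of expectations under products of unknown linear kernels (Lemma 4.9). Its analysis combines moment bounds for U-statistics in the style of Giné et al. (2000) with a domination argument in the spirit of de Finetti reductions (Christandl et al., 2009). We also use three known devices: inflated bonuses over a pessimistic action set (Amani et al., 2021), down-weighting of uncertain samples (He et al., 2022), and fresh data for each regression target (Zanette and Wainwright, 2022).

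**Notations** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf v\|_{\mathbf A}=\sqrt{\mathbf v^\top\mathbf A\mathbf v}$. For a random element $X$ of a Euclidean space, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The symbol $\tilde O$ hides factors polylogarithmic in $d,M,H,K$ and the inverse failure probability.

## 2. Problem Formulation

Each of $M$ agents runs its own copy of an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$. The sets $\mathcal S$ and $\mathcal A$ are finite, and no bound depends on their sizes. The kernels $\mathbb P_h$, rewards $r_h(s,a)\in[0,1]$ and costs $c_h(s,a)\in[0,1]$ are unknown. An agent playing $a$ in $s$ at step $h$ observes its reward, a noisy cost $z=c_h(s,a)+\epsilon$, and its next state. Given their states and actions, the agents move independently.

A server may coordinate the agents. For a joint state $\mathbf s\in\mathcal S^M$ and a joint action $\mathbf a\in\mathcal A^M$, let $r_h(\mathbf s,\mathbf a)=\sum_m r_h(s_m,a_m)$. Costs, and estimates of rewards and costs, are summed in the same way. We write $\mathbb P_hV(\mathbf s,\mathbf a)$ for the expectation of $V$ at the next joint state. The initial joint states $\mathbf s_1^k$, $k\in[K]$, are chosen arbitrarily before learning begins.

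**Safety Constraint** For a known threshold $\vartheta\in(0,1)$, Hsu and Pajic (2025) require each agent's policy to satisfy
$$\mathbb E_{a\sim\pi_h(s)}\,c_h(s,a)\le\vartheta\quad\text{for all }s,h. \tag{2.1}$$
We replace the expectation by the fleet's own average. Fix a *capacity* $C\ge M\vartheta$, the main case being $C=M\vartheta$, and a *reserve* $\eta\in[0,1]$. An algorithm is *safe* if, with probability at least $1-p$,
$$c_h(\mathbf s_h^k,\mathbf a_h^k)\le C+\eta\quad\text{for all }k\in[K],\ h\in[H]. \tag{2.2}$$
We call the left side the *load*. This constraint models a shared hazard, and it allows an individual agent to exceed $\vartheta$.

**Value Functions and Optimal Policies** The benchmark knows the model and gets no reserve. With $V^*_{H+1}=0$, define
$$Q_h^*=r_h+\mathbb P_hV^*_{h+1},\qquad V_h^*(\mathbf s)=\max_{\mathbf a:\ c_h(\mathbf s,\mathbf a)\le C}Q^*_h(\mathbf s,\mathbf a).$$
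We write $V_h^*(\mathbf s;C)$ when the capacity varies. If $\pi^k$ is the joint policy in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(\mathbf s_1^k)-V_1^{\pi^k}(\mathbf s_1^k)\big].$$
Let $v_1^*$ be the optimal single-agent value under (2.1). Replacing $V_1^*(\mathbf s)$ by $\sum_m v_1^*(s_m)$ gives the regret of Hsu and Pajic (2025), which we denote by $\mathrm{Regret}^{\rm ind}(K)$.

## 3. Fleet-LSVI

We describe the structure of Fleet-LSVI (*Fleet Least-Squares Value Iteration*) and then specify its estimators.

**Algorithm 1: Fleet-LSVI**

For epochs $\ell=1,2,\dots$, until $K$ episodes have been played:

1. Set $V_{H+1}=0$. For $h=H,\dots,1$:
   - Compute $\mathbf\Gamma_h$, $\hat r_h$ and $\bar c_h$ from the records of step $h$.
   - Unseal the next states in the records of step $h$ with labels in $\{\ell\}\times[M]$.
   - Compute $Q_h$ and $V_h$ by (3.6) and (3.7).
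2. For successive episodes $k$:
   - At each step, play a maximizer of $Q_h(\mathbf s_h^k,\cdot)$ over the certified set $\mathcal A_h(\mathbf s_h^k)$.
   - Draw $h_k$ uniformly from $[H]$. Store each agent's observation at step $h_k$ as a *record*, with its next state sealed and an independent uniform label in $[R]\times[M]$. Discard the rest of the episode.
   - Set $Y^k=Y_{h_k}(\mathbf s^k_{h_k},\mathbf a^k_{h_k})$. End the epoch once its values $Y^k$ sum to at least $1/\tau$.

### 3.1. Algorithm Interpretation

Joint value functions are too rich for the usual covering argument. Sealing avoids that argument: a stored next state is not read by the planner until it enters the one regression assigned to it. The first part of its label names the epoch of this regression. The second part splits the data into $M$ *blocks*, one for each factor of the joint transition kernel.

The quantity $Y_h$ is a soft count of the agents taking poorly explored actions. It controls the bonus, the epoch lengths and a smoothing step in the estimator.

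### 3.2. Instantiation in the Linear Function Class

**Definition 3.1 (Linear MDP; Jin et al., 2020; Amani et al., 2021)** *For a known map $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, there are unknown $\boldsymbol\mu_h:\mathcal S\to\mathbb R^d$ and $\boldsymbol\theta_h,\boldsymbol\gamma_h\in\mathbb R^d$ such that $\mathbb P_h(\cdot|s,a)=\langle\boldsymbol\phi(s,a),\boldsymbol\mu_h(\cdot)\rangle$, $r_h=\langle\boldsymbol\phi,\boldsymbol\theta_h\rangle$ and $c_h=\langle\boldsymbol\phi,\boldsymbol\gamma_h\rangle$.*

**Assumption 3.2 (Baseline action)** *There are a known $\Delta\in(0,\vartheta]$ and known actions $a_0(s)$ with $c_h(s,a_0(s))\le\vartheta-\Delta$ for all $s,h$.*

Let $\sigma$ be the noise level and $c_\tau\ge4$ a sufficiently large absolute constant. Set
$$
\begin{gathered}
q=5d\log\frac{2dMHK}{p},\qquad R=1+\lfloor dH\log_2(1+M^2K)\rfloor,\qquad \tau=\frac1{c_\tau d^2qRM},\\
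L=H\big(2+\lceil4\Delta^{-2}\log(3MH)\rceil\big),\qquad \rho=\frac{16(1+\sigma)}{\eta\Delta}.
\end{gathered}\tag{3.1}
$$

**Uncertainty** Each record $i$ has a feature $\boldsymbol\phi_i$ and a weight $\omega_i$, and we put $\mathbf u_i=\omega_i\boldsymbol\phi_i$. At the start of an epoch, let $\mathbf\Gamma_h=\mathbf I/M+\sum_i\mathbf u_i\mathbf u_i^\top$, summing over all records of step $h$. We call $\|\boldsymbol\phi\|_{\mathbf\Gamma_h^{-1}}$ the *width* of $\boldsymbol\phi$. A new record receives the permanent weight $\omega_i=\min\{1,\sqrt\tau/\|\boldsymbol\phi_i\|_{\mathbf\Gamma_h^{-1}}\}$. Define
$$Y_h(\mathbf s,\mathbf a)=\sum_m\min\big\{1,\ \|\boldsymbol\phi(s_m,a_m)\|^2_{\mathbf\Gamma_h^{-1}}/\tau\big\}. \tag{3.2}$$

**Certified actions** Let $\hat{\boldsymbol\theta}_h$ and $\hat{\boldsymbol\gamma}_h$ be the unweighted ridge estimates from all records of step $h$, with regularizer $1/M$. Let $\hat r_h$ be $\langle\boldsymbol\phi,\hat{\boldsymbol\theta}_h\rangle$ clipped to $[0,1]$. Let $\bar c_h$ be
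$$\langle\boldsymbol\phi,\hat{\boldsymbol\gamma}_h\rangle+(1+\sigma)\sqrt q\,\|\boldsymbol\phi\|_{\mathbf\Gamma_h^{-1}},$$
capped at $\vartheta-\Delta$ for the baseline action and at $1$ for other actions. The certified set is
$$\mathcal A_h(\mathbf s)=\{\mathbf a:\ \bar c_h(\mathbf s,\mathbf a)\le C+\eta\}. \tag{3.3}$$
It always contains the all-baseline action. Let $\mathcal E_1$ be the event that $\|\hat{\boldsymbol\gamma}_h-\boldsymbol\gamma_h\|_{\mathbf\Gamma_h}\le(1+\sigma)\sqrt q$ for all steps and epochs.

**Proposition 3.3** *On $\mathcal E_1$, every certified joint action has load at most $C+\eta$.*

Indeed, Cauchy–Schwarz and Assumption 3.2 give $c_h\le\bar c_h$ on $\mathcal E_1$.

**Product estimator** In epoch $\ell$, block $b\in[M]$ consists of the records of step $h$ with label $(\ell,b)$. Let $\lambda=1/(RM^2)$ and $\mathbf\Lambda_b=\lambda\mathbf I+\sum_{i\in b}\mathbf u_i\mathbf u_i^\top$. Fix a state $s^\circ$. The next states $s_i'$ of the block define a signed measure of total mass one,
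$$\hat P_b(\boldsymbol\phi)=\delta_{s^\circ}+\sum_{i\in b}\omega_i\langle\boldsymbol\phi,\mathbf\Lambda_b^{-1}\mathbf u_i\rangle\,(\delta_{s_i'}-\delta_{s^\circ}). \tag{3.4}$$

A product of $M$ such measures can have exponentially large variance. To control it, we give a few agents a *smoothing feature* $\bar{\boldsymbol\phi}$ inside the estimator.

Every finite set of vectors of rank $N$ contains a *barycentric spanner*: $N$ members that express every member with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Let $\mathcal B$ index a spanner of the vectors $\mathbf u_i$ of step $h$, and let $\boldsymbol\phi_{\min}$ be a state-action feature of least width. Set
$$\bar{\boldsymbol\phi}=\frac1d\sum_{i\in\mathcal B}\mathbf u_i+\Big(1-\frac1d\sum_{i\in\mathcal B}\omega_i\Big)\boldsymbol\phi_{\min},$$
which is a convex combination of features.

Given $(\mathbf s,\mathbf a)$, put $\boldsymbol\psi_m=\bar{\boldsymbol\phi}$ for the $\lfloor Y_h(\mathbf s,\mathbf a)\rfloor$ agents with the widest features, and $\boldsymbol\psi_m=\boldsymbol\phi(s_m,a_m)$ for the others. Define $\hat{\mathbb P}_hV(\mathbf s,\mathbf a)$ by clipping the following average over permutations $\varsigma$ of $[M]$ to $[0,MH]$:
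$$\frac1{M!}\sum_{\varsigma}\int V\ d\Big(\bigotimes_{m=1}^M\hat P_{\varsigma(m)}(\boldsymbol\psi_m)\Big). \tag{3.5}$$

**Value iteration** With the bonus $\beta(Y)=2L(\sqrt Y+Y)+L\rho^2Y$, set
$$Q_h=\hat r_h+\hat{\mathbb P}_hV_{h+1}+\beta(Y_h),\qquad U_h(\mathbf s)=\min\Big\{MH,\max_{\mathbf a\in\mathcal A_h(\mathbf s)}Q_h(\mathbf s,\mathbf a)\Big\}, \tag{3.6}$$
$$V_h(\mathbf s)=\min_{\mathbf s'}\big\{U_h(\mathbf s')+L\operatorname{dist}(\mathbf s,\mathbf s')\big\}. \tag{3.7}$$
Here $\operatorname{dist}$ is the Hamming distance minimized over permutations of the agents. Thus $0\le V_h\le U_h$, the function $V_h$ is symmetric, and changing one agent's state changes $V_h$ by at most $L$.

**Communication cost** The policy is recomputed at most $R$ times. At every step, each agent reports its observation and receives an action. Theorem 4.6(iii) shows that linear regret is unavoidable if only $o(M)$ bits may be exchanged within each episode.

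## 4. Theoretical Analysis

**Assumption 4.1 (Sub-Gaussian noise)** *The noise variables are independent, zero-mean and $\sigma$-sub-Gaussian. They are independent of the randomness in the transitions and in the algorithm.*

**Assumption 4.2 (Boundedness)** *We have $\|\boldsymbol\phi\|\le1$. The vectors $\boldsymbol\theta_h$, $\boldsymbol\gamma_h$ and $\sum_s|\boldsymbol\mu_h(s)|$, with absolute values taken coordinatewise, have norm at most $\sqrt d$.*

**Theorem 4.3 (Safety and regret of Fleet-LSVI)** *Under Definition 3.1 and Assumptions 3.2, 4.1 and 4.2, let $p\in(0,1)$ and $\eta\in(0,1]$, and suppose that*
$$1+(M-1)(\vartheta-\Delta)\le C+\eta. \tag{4.1}$$
*Then, with probability at least $1-p$, Algorithm 1 satisfies (2.2) and*
$$\mathrm{Regret}(K)=\tilde O\Big(\frac{d^{5/2}H^3}{\Delta^2}\sqrt{MK}+\frac{(1+\sigma)^2d^5H^4}{\eta^2\Delta^4}\,M\Big).$$

**Remark 4.4** *Condition (4.1) says that $M-1$ agents playing the baseline can cover one arbitrary action. The rate $\sqrt{MK}+M$ is optimal even when all costs vanish. A single learner with $MK$ episodes can simulate the fleet, so for $H\ge2$ the two-armed bandit bound of Auer et al. (2002) gives $\Omega(\sqrt{MK})$. Guessing which of two actions is rewarded at the very first step costs $\Omega(M)$. Our leading term exceeds the bound of Hsu and Pajic (2025) for constraint (2.1) by a factor $d/\Delta$, and we do not claim optimality in $d$, $H$ or $\Delta$.*

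**Corollary 4.5 (From expected to realized safety)** *Under Definition 3.1 and Assumptions 3.2, 4.1 and 4.2, each of the following is achievable with probability at least $1-p$.*

*(i) For every $M$, all loads are at most $M\vartheta+1+\eta$, and $\mathrm{Regret}^{\rm ind}(K)$ obeys the bound of Theorem 4.3.*

*(ii) For $M\ge2/\Delta$, all loads are at most $M\vartheta$, and $\mathrm{Regret}^{\rm ind}(K)$ obeys that bound with $\eta=1$ and an added term $\tilde O(HK/\Delta^2)$.*

**Theorem 4.6 (Size, reserve and coordination are necessary)** *Consider an algorithm that is safe on all instances satisfying our assumptions. In each case below, some instance with $d\le4$ forces the stated expected regret.*

*(i) If (4.1) fails, the regret is at least $(1-p)MHK$.*

*(ii) If $C=M\vartheta$, $\eta=0$ and $\sigma>0$, it is at least $(1-p)HK$.*

*(iii) Let $H=1$, $\vartheta=1/2$, $\Delta=1/4$, $C=M/2$, $M\ge4$ and $p\le1/M$. Suppose that at most $M/4$ bits are exchanged between seeing the states and acting. Then the regret is at least $K(\sqrt M/32-3)$, even with a known model, shared randomness and unlimited communication between episodes.*

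The upper bound rests on four lemmas.

**Lemma 4.7 (Bounded influence)** *Let $M\vartheta\le C'\le C\le C'+1$, and let $\mathbf s,\mathbf s'$ differ in at most one coordinate. Then $V_h^*(\mathbf s';C')\ge V_h^*(\mathbf s;C)-L$.*

**Lemma 4.8 (Epochs and blocks)** *There are at most $R$ epochs, and $\sum_kY^k\le2R/\tau$. With probability at least $1-p/4$, every block satisfies $\mathbf\Lambda_b\succeq\mathbf\Gamma_h/(4RM)$ when it is unsealed.*

**Lemma 4.9 (Product estimation)** *With probability at least $1-p/2$, the following event $\mathcal E_2$ holds: for all epochs, steps, joint states and joint actions,*
$$\big|\hat{\mathbb P}_hV_{h+1}-\mathbb P_hV_{h+1}\big|\le L\big(\sqrt{Y_h}+Y_h\big).$$

**Lemma 4.10 (Optimism)** *Assume (4.1). On $\mathcal E_1\cap\mathcal E_2$, every epoch and step satisfy $V_h\ge V_h^*$ and $Q_h\le r_h+\mathbb P_hV_{h+1}+2\beta(Y_h)$.*

We twice use the following standard inequality. If $X_i\in[0,1]$ are adapted, then with probability at least $1-\delta$, for all $n$,
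$$\sum_{i\le n}\mathbb E_{i-1}X_i\le2\sum_{i\le n}X_i+2\log(1/\delta). \tag{4.2}$$
It follows from Ville's inequality, since $\mathbb E_{i-1}e^{-X_i}\le\exp(-\mathbb E_{i-1}X_i/2)$.

### 4.1. Proof of Theorem 4.3

The unweighted Gram matrix dominates $\mathbf\Gamma_h$. Hence Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-p/4$ and for all steps and epochs,
$$\|\hat{\boldsymbol\gamma}_h-\boldsymbol\gamma_h\|_{\mathbf\Gamma_h}\le\sigma\sqrt{d\log(1+M^2K)+2\log(4H/p)}+\sqrt{d/M}\le(1+\sigma)\sqrt q .$$
This is $\mathcal E_1$, and Proposition 3.3 gives safety.

Let $\mathbb E_k$ condition on the past, including $\pi^k$. On $\mathcal E_1\cap\mathcal E_2$, Lemma 4.10 and $V_h\le U_h$ give, at the action chosen by $\pi^k$,
$$V_h-V_h^{\pi^k}\le\mathbb P_h(V_{h+1}-V^{\pi^k}_{h+1})+2\beta(Y_h).$$
We unroll this recursion and use $V_1^*\le V_1$. Since $h_k$ is uniform,
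$$\mathrm{Regret}(K)\le2H\sum_k\mathbb E_k\,\beta(Y^k).$$
By (4.2) applied to $Y^k/M$ and Lemma 4.8, with probability at least $1-p/4$,
$$\sum_k\mathbb E_kY^k\le4R/\tau+2M\log(4/p)\le6R/\tau.$$
Jensen's inequality now yields
$$\mathrm{Regret}(K)\le4HL\sqrt{6KR/\tau}+12HL(2+\rho^2)R/\tau .$$
Finally, $R/\tau=\tilde O(d^5H^2M)$ and $L=\tilde O(H/\Delta^2)$. The failure probabilities sum to at most $p$. ∎

### 4.2. Proofs of Lemmas 4.7, 4.8 and 4.10

**Proof of Lemma 4.7.** Let $n=\lceil4\Delta^{-2}\log(3MH)\rceil$. If $n\ge M$, then $L\ge MH$ and the claim is trivial. Otherwise, suppose the states agree outside agent $1$, and draw a uniform $n$-subset $\mathcal Z\subset[M]$.

Starting from $\mathbf s'$, we imitate a virtual run of the optimal policy for $(\mathbf s,C)$. Agents in $\mathcal Z\cup\{1\}$ play the baseline, and their virtual trajectories are simulated. The other agents coincide with their virtual copies. If the next real load would exceed $C'$, we abort and let everyone play the baseline from then on, completing the virtual run by simulation. This policy respects $C'$, so its value is at most $V_h^*(\mathbf s';C')$.

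The virtual run is independent of $\mathcal Z$. Consider a step with virtual load $T\le C$. By Hoeffding's inequality for sampling without replacement, the virtual costs in $\mathcal Z$ sum to at least $nT/M-n\Delta/2$, except with probability $e^{-n\Delta^2/2}\le(3MH)^{-2}$. When they do, the real load is at most
$$(1-n/M)T+n\Delta/2+n(\vartheta-\Delta)+1\le C-n\Delta/2+1\le C-1\le C',$$
where we used $\vartheta\le C/M$. So we abort with probability at most $H(3MH)^{-2}$. The expected loss of reward is at most $(n+1)H+MH^2(3MH)^{-2}\le L$. ∎

**Proof of Lemma 4.8.** The records of a completed epoch satisfy $\sum_i\|\mathbf u_i\|^2_{\mathbf\Gamma^{-1}}=\tau\sum_kY^k\ge1$, each measured with the matrix of its own step. Since $\det(\mathbf I+\mathbf A)\ge1+\operatorname{tr}\mathbf A$ for $\mathbf A\succeq0$, the product $\prod_h\det(M\mathbf\Gamma_h)$ at least doubles. This product stays between $1$ and $(1+M^2K)^{dH}$, so there are at most $R$ epochs. Each contributes at most $1/\tau+M\le2/\tau$ to $\sum_kY^k$.

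Take a $1/(2MK)$-net $\mathcal N$ of the ball of radius $\sqrt{M/\tau}$, with $|\mathcal N|\le(1+4MK\sqrt{M/\tau})^d$. For each step, label and $\mathbf v\in\mathcal N$, apply (4.2) to $\min\{1,\langle\mathbf v,\mathbf u_i\rangle^2\}$ times the indicator that record $i$ receives this label. Use $\delta=p/(4HRM|\mathcal N|)$. The summands are $2$-Lipschitz in $\mathbf v$, and there are at most $MK$ records. So with probability at least $1-p/4$, at all times and for all $\mathbf v$ in the ball,
$$\sum_{i\in b}\min\{1,\langle\mathbf v,\mathbf u_i\rangle^2\}\ge\frac1{2RM}\sum_i\min\{1,\langle\mathbf v,\mathbf u_i\rangle^2\}-\log(1/\delta)-2.$$

Now let $\|\mathbf v\|^2_{\mathbf\Gamma_h}=1/\tau$. Then $\mathbf v$ lies in the ball. Every $\mathbf u_i$ has width at most $\sqrt\tau$ because $\mathbf\Gamma_h$ only grows, so the truncations are inactive. Adding $\lambda\|\mathbf v\|^2$ gives
$$\|\mathbf v\|^2_{\mathbf\Lambda_b}\ge\frac1{2RM\tau}-\log(1/\delta)-2\ge\frac1{4RM\tau}.$$
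The last step holds for large $c_\tau$, since $1/(RM\tau)=c_\tau d^2q$ and $\log(1/\delta)=O(q+d\log c_\tau)$. ∎

**Proof of Lemma 4.10.** Fix $(\mathbf s,\mathbf a)$ with features $\boldsymbol\phi_m$, and write $Y=Y_h(\mathbf s,\mathbf a)$. At most $Y$ agents have width at least $\sqrt\tau$. Applying Cauchy–Schwarz to the others gives, for any $\alpha>0$,
$$\sum_m\min\{1,\alpha\|\boldsymbol\phi_m\|_{\mathbf\Gamma_h^{-1}}\}\le Y+\alpha\sqrt{M\tau Y}.$$
Rewards are noiseless, so $\|\hat{\boldsymbol\theta}_h-\boldsymbol\theta_h\|_{\mathbf\Gamma_h}\le\sqrt{d/M}\le\sqrt q$. Since $2\sqrt{qM\tau}\le1$, the joint estimates satisfy
$$|\hat r_h-r_h|\le Y+\sqrt Y,\qquad \bar c_h-c_h\le W:=Y+(1+\sigma)\sqrt Y .$$
Together with $\mathcal E_2$, this gives
$$r_h+\mathbb P_hV_{h+1}+L\rho^2Y_h\ \le\ Q_h\ \le\ r_h+\mathbb P_hV_{h+1}+2\beta(Y_h). \tag{4.3}$$

We claim that every $\mathbf a$ with load at most $C$ can be turned into a certified $\mathbf a'$ by changing at most $\rho^2Y_h(\mathbf s,\mathbf a')/2$ coordinates. Let $Y_0=\eta^2/(4(1+\sigma)^2)$. If $Y\le Y_0$, then $W\le\eta$ and $\mathbf a'=\mathbf a$ works. If $Y>Y_0$, then $W+1\le2Y/Y_0$, and there are two cases.

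- Suppose $M\le4/\Delta$. Keep the action of the widest agent and move all others to the baseline. The result is certified by (4.1).
- Suppose $M>4/\Delta$. Keep the actions of the $\lfloor M\Delta/2\rfloor\ge M\Delta/4$ widest agents. While the pessimistic load exceeds $C\ge M\vartheta$, some other agent has $\bar c_h>\vartheta-\Delta/2$. Moving it to the baseline saves at least $\Delta/2$, so at most $2W/\Delta+1$ moves suffice.

In both cases $Y_h(\mathbf s,\mathbf a')\ge\Delta Y/4$. The number of changes is at most
$$\frac{4(W+1)}\Delta\le\frac{8Y}{Y_0\Delta}\le\frac{32\,Y_h(\mathbf s,\mathbf a')}{Y_0\Delta^2}=\frac{\rho^2}2Y_h(\mathbf s,\mathbf a'),$$
which proves the claim.

Now assume $V_{h+1}\ge V^*_{h+1}$, and apply the claim to an optimal $\mathbf a$. By Lemma 4.7, each changed coordinate lowers $Q_h^*$ by at most $1+L\le2L$. So (4.3) gives
$$Q_h(\mathbf s,\mathbf a')\ge Q_h^*(\mathbf s,\mathbf a')+L\rho^2Y_h(\mathbf s,\mathbf a')\ge V_h^*(\mathbf s).$$
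Hence $U_h\ge V_h^*$. The function $V_h^*$ is symmetric and, by Lemma 4.7, $L$-Lipschitz for $\operatorname{dist}$. Therefore (3.7) gives $V_h\ge V_h^*$. ∎

### 4.3. Proof of Lemma 4.9

Fix an epoch and a step. Drop the index $h$, and write $V=V_{h+1}$, $G=4RM$ and $P(\mathbf v)=\langle\mathbf v,\boldsymbol\mu(\cdot)\rangle$.

Condition on all stored information read before these blocks are unsealed. This fixes $V$ and all features, weights and labels. The sealed states have influenced none of this information, because the rest of their episodes was discarded. They are therefore independent, with $s_i'\sim P(\boldsymbol\phi_i)$. By Lemma 4.8, at a total cost of $p/4$ in probability, we may assume $\mathbf\Lambda_b\succeq\mathbf\Gamma/G$ for all $b$.

Let $\nu=P(\bar{\boldsymbol\phi})$, a probability measure. The measures $P(\mathbf u_i)$ are nonnegative, so the spanner property gives
$$\omega_iP(\boldsymbol\phi_i)=P(\mathbf u_i)\le\sum_{i'\in\mathcal B}P(\mathbf u_{i'})\le d\,\nu. \tag{4.4}$$

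**Step 1: one factor.** Put $\mathbf g_i=\mathbf\Gamma^{1/2}\mathbf\Lambda_b^{-1}\mathbf u_i$ for $i\in b$. For a function $f$ from $\mathcal S$ to a Euclidean space, define
$$\xi_bf=\sum_{i\in b}\omega_i\mathbf g_i\otimes\big(f(s_i')-P(\boldsymbol\phi_i)f\big)-\sum_s\lambda\mathbf\Gamma^{1/2}\mathbf\Lambda_b^{-1}\boldsymbol\mu(s)\otimes\big(f(s)-f(s^\circ)\big).$$
The operator $\xi_b$ annihilates constants. For scalar $f$ and any convex combination $\boldsymbol\psi$ of features, (3.4) gives
$$\big(\hat P_b(\boldsymbol\psi)-P(\boldsymbol\psi)\big)f=\langle\mathbf\Gamma^{-1/2}\boldsymbol\psi,\ \xi_bf\rangle. \tag{4.5}$$
From $\mathbf\Lambda_b\succeq\mathbf\Gamma/G$ we obtain
$$\sum_{i\in b}\|\mathbf g_i\|^2\le\operatorname{tr}(\mathbf\Gamma\mathbf\Lambda_b^{-1})\le dG,\qquad\|\mathbf g_i\|\le G\sqrt\tau,\qquad\|\lambda\mathbf\Gamma^{1/2}\mathbf\Lambda_b^{-1}\|\le\sqrt{\lambda G}=\frac2{\sqrt M}.$$

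We use the Burkholder–Rosenthal inequality of Pinelis (1994, Theorem 4.1). For martingale differences $X_i$ in a Hilbert space and $q\ge2$, it states that, up to an absolute constant,
$$\Big\|\sum_iX_i\Big\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_i\mathbb E_{i-1}\|X_i\|^2\Big)^{1/2}\Big\|_q+q\,\Big\|\max_i\|X_i\|\Big\|_q .$$

Suppose that $f_b$ depends only on the blocks before $b$, and let $F=\max_{b\le n,\,s}\|f_b(s)\|_q$. In $\sum_{b\le n}\xi_bf_b$, the sums over records form a martingale, and three bounds apply.

- By (4.4), block $b$ contributes conditional variance at most $d^2G\|f_b\|^2_{L^2(\nu)}$.
- There are at most $MK\le e^q$ increments, so the largest has $L^q$ norm at most $2eG\sqrt\tau F$.
- Since $\sum_s\|\boldsymbol\mu(s)\|\le d$, the sums over states have total $L^q$ norm at most $4d\sqrt MF$.

Using $qG\tau\le1$ and Minkowski's inequality in $L^{q/2}$, we conclude that
$$\Big\|\sum_{b\le n}\xi_bf_b\Big\|_q^2\le A\sum_{b\le n}\big\|\,\|f_b\|_{L^2(\nu)}\big\|_q^2+A\max_{b\le n,\,s}\|f_b(s)\|_q^2,\qquad A=c'qd^2G, \tag{4.6}$$
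where $c'$ is an absolute constant that does not depend on $c_\tau$.

**Step 2: several factors.** For a deterministic Euclidean-valued function $f$ on $\mathcal S^j$, let
$$Z_n[f]=\sum_{b_1<\dots<b_j\le n}\xi_{b_j}\cdots\xi_{b_1}f,$$
where $\xi_{b_i}$ acts on the $i$th variable. Writing $w=j-|I|$, we claim that
$$\|Z_n[f]\|_q^2\le A^j\sum_{I\subseteq[j]}\frac{n^w}{w!}\max_{s_I}\|f(s_I,\cdot)\|^2_{L^2(\nu^{\otimes w})}. \tag{4.7}$$

For $j=0$ this is trivial. For $j\ge1$, apply (4.6) with $f_b(s)=Z_{b-1}[f(\cdot,s)]$. In the first term of (4.6), regard $f$ as an $L^2(\nu)$-valued function of its first $j-1$ variables. The induction hypothesis and $\sum_{b\le n}(b-1)^{w-1}/(w-1)!\le n^w/w!$ then give the terms with $j\notin I$. The induction hypothesis applied to the second term gives those with $j\in I$.

**Step 3: the effect of smoothing.** For $j\ge1$, $0\le t'\le M-j$ and $\mathbf x\in\mathcal S^{M-j-t'}$, let $Z_{j,t'}(\mathbf x)=Z_M[f]$, where
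$$f(s_1,\dots,s_j)=\int V(s_1,\dots,s_j,\mathbf z,\mathbf x)\,\nu^{\otimes t'}(d\mathbf z).$$
We claim that for every integer $t<M$ with $t'\le t\le t'+j$,
$$\|Z_{j,t'}(\mathbf x)\|_q^2\le L^2(t+1)\Big(\frac{5e^2AM}{t+1}\Big)^j. \tag{4.8}$$

Let $D_i$ subtract the $\nu$-average in the $i$th variable. Since the $\xi_b$ annihilate constants, we may replace $f$ by $\tilde f=D_1\cdots D_jf$.

Fix $I$ and $s_I$. The function $g=(\prod_{i\in I}D_iV)(s_I,\cdot,\mathbf x)$ is symmetric in its $w+t'$ variables. In its orthogonal Hoeffding decomposition under $\nu^{\otimes(w+t')}$, the function $\tilde f(s_I,\cdot)$ is one of $\binom{w+t'}w$ components of order $w$, all of equal norm.

If $I\ne\emptyset$, then $|g|\le2^{|I|}L$. If $I=\emptyset$, then $|D_1g|\le L$, and $D_1g$ contains a fraction $w/(w+t')\ge1/(t+1)$ of these components. In both cases,
$$\|\tilde f(s_I,\cdot)\|^2_{L^2(\nu^{\otimes w})}\le4^{|I|}L^2(t+1)\Big/\binom{w+t'}w .$$

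Next,
$$w!\binom{w+t'}w=(t'+1)\cdots(t'+w)\ge e^{-2j}(t+1)^w.$$
Indeed, if $2j\le t+1$, each factor is at least $(t+1)/2$. Otherwise the product is at least $w!\ge(t+1)^we^{-(t+1)}$. Substituting into (4.7) gives the bound $L^2(t+1)(e^2A)^j\big(4+M/(t+1)\big)^j$. Since $t+1\le M$, this implies (4.8).

**Step 4: uniformity over joint actions.** Fix $j$ and $t'$. Consider all products of $M-j-t'$ transition laws $\mathbb P_h(\cdot|s,a)$, each averaged over permutations of its coordinates. These measures lie in the span of the symmetrized products of the $d$ coordinates of $\boldsymbol\mu$. That span has dimension at most $(M+1)^d\le e^q$.

Let $\nu^*$ be the average of a barycentric spanner of this family. Then $\nu^*$ is a fixed probability measure, and every member of the family is at most $e^q\nu^*$. Since $Z_{j,t'}$ is symmetric in $\mathbf x$, every such product law $\Pi$ satisfies
$$\int\|Z_{j,t'}\|\,d\Pi\le e\Big(\int\|Z_{j,t'}\|^q\,d\nu^*\Big)^{1/q}\le e^2\max_{\mathbf x}\|Z_{j,t'}(\mathbf x)\|_q . \tag{4.9}$$
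The second inequality does not involve $\Pi$. By Markov's inequality, it fails with probability at most $e^{-q}$. A union bound over epochs, steps and pairs $(j,t')$ costs $RHM^2e^{-q}\le p/4$.

**Step 5: summation.** Fix $(\mathbf s,\mathbf a)$, and let $Y=Y_h(\mathbf s,\mathbf a)$ and $t=\lfloor Y\rfloor$. If $t=M$, clipping bounds the error by $MH\le LY$.

Suppose $t<M$. Every unreplaced feature has width below $\sqrt\tau$. Hence so does $\boldsymbol\phi_{\min}$, and $\bar{\boldsymbol\phi}$ has width at most $2\sqrt\tau$. It follows that
$$y:=\sum_m\|\boldsymbol\psi_m\|_{\mathbf\Gamma^{-1}}\le\sqrt{M\tau(Y+4t)}\le\sqrt{5M\tau Y}.$$
Replacing $t$ features changes the true expectation of $V$ by at most $Lt\le LY$. It remains to compare (3.5) with $\int V\,d\bigotimes_mP(\boldsymbol\psi_m)$.

Expand each factor of (3.5) as $P+(\hat P-P)$. The difference is a sum over the nonempty sets $J\subseteq[M]$ of agents that take the error factor. Let $j=|J|$, and let $t'$ count the replaced agents outside $J$, so that $t'\le t\le t'+j$.

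List $J$ as $m_1,\dots,m_j$ in increasing order of $\varsigma$. For a uniform permutation, this ordering and the set $\varsigma(J)$ are independent and uniform. By (4.5) and the symmetry of $V$, the term for $J$ is the average over orderings of
$$\binom Mj^{-1}\Big\langle\mathbf\Gamma^{-1/2}\boldsymbol\psi_{m_j}\otimes\dots\otimes\mathbf\Gamma^{-1/2}\boldsymbol\psi_{m_1},\ \int Z_{j,t'}\,d\Pi\Big\rangle,$$
where $\Pi$ is the next-state law of the unreplaced agents outside $J$.

Maclaurin's inequality gives
$$\binom Mj^{-1}\sum_{|J|=j}\ \prod_{m\in J}\|\boldsymbol\psi_m\|_{\mathbf\Gamma^{-1}}\le(y/M)^j.$$
By (4.8) and (4.9), the whole difference is therefore at most
$$e^2L\sqrt{t+1}\ \sum_{j\ge1}\Big(\frac{25e^2A\tau Y}{t+1}\Big)^{j/2}.$$
Since $A\tau=4c'/c_\tau$, we can choose $c_\tau$ so that $25e^2A\tau\le1/100$. As $Y<t+1$, the last display is at most $e^2L\sqrt Y/9\le L\sqrt Y$. Clipping cannot increase the error. ∎

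### 4.4. Proofs of Corollary 4.5 and Theorem 4.6

**Proof of Corollary 4.5.** A standard dependent rounding argument (compare Gandhi et al., 2006) shows that
$$\sum_mv_1^*(s_m)\le V_1^*(\mathbf s;M\vartheta+1). \tag{4.10}$$
At any joint state, the optimal single-agent policy under (2.1) specifies a point in the product of the $M$ action simplices. Intersect this product with the hyperplane on which the expected load equals its value at that point. Every vertex of the intersection lies in a face of dimension at most one, so at most one agent randomizes there.

Write the point as a mixture of these vertices, draw a vertex, and then draw the actions. The load is at most $M\vartheta+1$. Given the joint history, each agent's action distribution is unchanged, so its expected return is unchanged too. This proves (4.10).

For (i), apply Theorem 4.3 with $C=M\vartheta+1$, for which (4.1) always holds. For (ii), apply it with threshold $\vartheta-1/M$, margin $\Delta/2$, capacity $M\vartheta-1$ and $\eta=1$. Two applications of Lemma 4.7 give $V_1^*(\mathbf s;M\vartheta+1)\le V_1^*(\mathbf s;M\vartheta-1)+2L$. ∎

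**Proof of Theorem 4.6.** All instances use one-hot features. For (i) and (ii), take one state and two actions. The baseline has reward $0$ and cost $\vartheta-\Delta$, and the other action has reward $1$.

(i) If the other action costs $1$, any use of it violates (2.2). So with probability at least $1-p$ it is never used. Until its first use, the observations have the same law when it costs $0$. In that instance, never using it loses $MHK$.

(ii) Take Gaussian noise, and let the other action cost $\vartheta+\zeta$. For small $\zeta>0$, the probability that all agents ever play it together is at most $p$. The law of the run is continuous in total variation as $\zeta\downarrow0$, so the same holds at $\zeta=0$. There the benchmark earns $M$ per step, while with probability at least $1-p$ the algorithm never earns more than $M-1$.

(iii) Take two states and let $r=c$. The action costs are $\{0,1\}$ in one state and $\{1/4,3/4\}$ in the other. Draw all initial states independently and uniformly. Switching agents to the costlier action one at a time shows that $V_1^*\ge M/2-1$.

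In a given episode, fix the past and all random coins. The joint states that produce a given transcript form a product set, hence a subcube. There are at most $2^{M/4}$ transcripts, so subcubes with fewer than $M/2$ free coordinates have total probability at most $2^{-M/4}\le1/2$.

On any other subcube, each agent's action is a function of its own state, and the two costs it may incur differ by at least $1/4$. The load is thus a constant plus a Rademacher sum with at least $M/2$ coefficients of size at least $1/8$. By symmetry and Khintchine's inequality with constant $1/\sqrt2$, its mean distance from any fixed number is at least $\sqrt M/16$.

Let $X$ be $M/2+\eta$ minus the load. Then $\mathbb E|X|\ge\sqrt M/32$. Also $X\ge-M/2$, and safety gives $\Pr(X<0)\le1/M$. Hence $\mathbb EX\ge\sqrt M/32-1$. The reward equals the load, so the episode's expected regret is at least $\mathbb EX-\eta-1\ge\sqrt M/32-3$. ∎

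## 5. Conclusion

Above a sharp critical size, a fleet of agents can keep its realized total cost within a constant of a shared capacity while learning the best coupled policy at the optimal rate $\tilde O(\sqrt{MK}+M)$. Three limitations remain. Fleet-LSVI takes exponential time, and computing the benchmark exactly contains the knapsack problem already for $H=1$. The dependence on $d$, $H$ and $\Delta$ is probably not tight. Finally, the proof uses the symmetry of identical agents, and the optimal rate for heterogeneous fleets is open.
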